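\documentclass[a4paper,12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ast}{A^{\mathrm{st}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bff}{\mathbf f}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\textbf{Spatial Self-Testing in the Learning of Urban Crime Dynamics: a square-root barrier at a no-flux boundary}}
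\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weak-form method of Hao, Quaini, and Zhong for a PDE model of residential burglary, one spatial basis of dimension $J$ both represents the diffusivity and tests the equation. We ask what fraction $\Gamma_J$ of the PDE-level information such self-testing can retain in the worst direction. We consider a smooth planar domain with no-flux conditions, and smooth data that carry tangential information at some boundary point. For every stable, locally supported, quasi-uniform basis of approximation order $m\ge2$, on any mesh, we prove $\Gamma_J\le CJ^{-1/2+1/(2m)}$. If the basis is translation invariant in a chart at that point, then $\Gamma_J\le CJ^{-1/2}$. The latter rate is sharp: for every $m$, we construct such a basis with $\Gamma_J\ge cJ^{-1/2}$ for all data that satisfy a rank condition up to the boundary. For this basis and these data, we also prove the coercivity that was previously assumed in order to obtain a $1/J$ law for the smallest eigenvalue. Uniform tensor-product B-splines retain only a fraction $O(1/J)$, and they violate the coercivity assumption for all smooth data.
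\end{abstract}

\noindent\emph{Key words}: Weak-form learning; Self-testing; Spurious modes; Inf-sup stability; No-flux boundary; Burglary model

\section{Introduction}

The burglary model of Short et al.~\cite{short} couples a density of offenders to an attractiveness field. The attractiveness spreads with a diffusivity $\eta$, which governs the formation of hotspots. Hao, Quaini, and Zhong~\cite{HQZ} recently showed that a spatially varying $\eta$ is identifiable from observed trajectories under a rank condition, and they proposed a weak-form least-squares method to compute it. Their recovery experiments use \emph{spatial self-testing}: the space $X_J$ in which $\eta$ is sought is also the spatial test space.

Two of their stability statements are conditional. Prop.~4.7 of~\cite{HQZ} shows that self-testing retains at least a fraction $\gamma^2$ of the information in the PDE, where $\gamma$ is assumed positive but is not estimated. Th.~5.4 of~\cite{HQZ} shows that the smallest eigenvalue of the learner is of order $1/J$, assuming a coercivity inequality weighted by the distance to the boundary. One may hope that a good basis makes $\gamma$ independent of $J$ and the coercivity inequality true. We show that a local basis can achieve the second goal but never the first, and we quantify how close it can come.

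Let $\Gamma_J\ge\gamma^2$ be the worst-case retained fraction. The domain and the data are smooth, and the data are assumed to carry tangential information at some boundary point (see Sec.~\ref{sec:pd}). Our results are these: i) \emph{Arbitrary meshes}: Every local space of approximation order $m\ge2$ has $\Gamma_J\le CJ^{-1/2+1/(2m)}$ (Th.~\ref{thm:general}). ii) \emph{Structured spaces}: If the space is also translation invariant in a chart at that point, then $\Gamma_J\le CJ^{-1/2}$ (Th.~\ref{thm:structured}). iii) \emph{Splines}: Uniform tensor-product splines have $\Gamma_J\le C/J$ and never satisfy the coercivity assumption (Cor.~\ref{cor:splines}). iv) \emph{Sharpness}: For each $m$ there is a structured local space, independent of the data, such that under a rank condition up to the boundary $\Gamma_J\asymp J^{-1/2}$, the coercivity assumption holds, and the smallest eigenvalue is of order $1/J$ (Th.~\ref{thm:sharp}).

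The exponent has a simple origin. Let $h\asymp J^{-1/2}$ be the mesh size. Within distance $\ell$ of a point of a no-flux boundary, the data probe only the tangential derivative of $\eta$, up to an error $O(\ell)$. A self-tested derivative in a single direction always overlooks some oscillating functions. Confining one of them to the scale $\ell$ costs $O(h/\ell)$, and the two errors balance at $\ell=h^{1/2}$. To attain this bound, we design a space in which the overlooked oscillations travel transversally to the boundary, so that the cost of confining them cannot be avoided.

We now place these results in the literature. The learner of~\cite{HQZ} is an equation-error method~\cite{falk,kohn}, related to weak-form identification of differential equations~\cite{wsindy,wgident}. The self-test loss of~\cite{gao} is a different notion, with test functions built from the data. For coefficient recovery from internal data, the role of a discrete inf-sup constant and the instability of standard pairs of spaces were studied in~\cite{ammari,bretin}, where the remedy is to choose different trial and test spaces. Checkerboard modes of equal-order pairs are classical for the Stokes problem~\cite{bbf}, and Cor.~\ref{cor:splines} is an instance of that phenomenon. For some other Stokes pairs, an irregular mesh restores stability~\cite{guillen}. Th.~\ref{thm:general} shows that no quasi-uniform mesh can do so here.

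Spurious modes of local, skew-symmetric, translation-invariant derivatives are known as fermion doubling~\cite{NN} or parasitic waves~\cite{trefethen}. We need a quantitative version that is localized in space, holds in dual norms, and assumes no translation invariance. We obtain it from a virial identity, in the spirit of~\cite{mourre}. Our construction borrows enrichment by bubbles~\cite{ABF}, Verf\"urth's argument~\cite{verfurth}, and orthogonal piecewise polynomial bases~\cite{DGH}. The idea of replacing dissipation by an outgoing channel comes from scattering theory~\cite{LP}. We are not aware of earlier rates, upper or lower, for $\Gamma_J$.

Sec.~\ref{sec:pd} defines the retained information and the classes of spaces. Sec.~\ref{sec:loss} proves the upper bounds on $\Gamma_J$. Sec.~\ref{sec:coer} gives a criterion for the weighted coercivity, and Sec.~\ref{sec:constr} constructs the optimal spaces. Sec.~\ref{sec:concl} states what remains open.

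\section{Problem description}\label{sec:pd}

Let $\Om\subset\R^2$ be a bounded, connected domain with smooth boundary, outward normal $\mathbf n$, and unit tangent $\tau$. In the form used in~\cite{HQZ}, the attractiveness $A$ and the density $\rho$ solve
\begin{align*}
 \partial_tA-\nabla\cdot\bigl(\eta\nabla(A-\Ast)\bigr)+A-\rho A&=\Ast,\\
 \partial_t\rho-\nabla\cdot(\nabla\rho-2\rho\nabla\log A)+\rho A&=q,
\end{align*}
with $\partial_{\mathbf n}A=\partial_{\mathbf n}\rho=\partial_{\mathbf n}\Ast=0$ on $\partial\Om$. We observe $N$ trajectories on $[0,T]$. We assume that $\Ast$ and the observed fields $A_{(1)},\dots,A_{(N)}$ are smooth up to the boundary, and that all integrals are evaluated exactly.

We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$, $\norm{\cdot}_1$ for the $H^1$ norm, and $H^{-1}=(H^1(\Om))'$. The constants $c,C>0$ may depend on the domain, the data, and the family of spaces, but not on $J$. All statements are for sufficiently large $J$.

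\subsection{The information retained by self-testing}

Give $\Hc=L^2(0,T)^N$ the inner product $\frac1{NT}\sum_i\int_0^T$, and regard the observations as one map $A:\overline\Om\to\Hc$. Let $\bar A$ be their average over trajectories and time. Set $B=A-\Ast$ if $\Ast$ is known and $B=A-\bar A$ if it is unknown, and let $V=\nabla B$. By \cite[Th.~4.4]{HQZ}, the PDE-level information about a perturbation $u$ of $\eta$ is $\norm{\T u}_Y^2$, where $Y$ is the dual of $H^1(\Om;\Hc)$ and
\begin{equation}\label{eq:T}
 \ip{\T u}{\phi}=\sum_{i=1}^2\int_\Om u\,(V_i,\partial_i\phi)_\Hc\dd\bx .
\end{equation}

Let $\Theta=\operatorname{span}\{\theta_1,\dots,\theta_{M_t}\}^N\subset\Hc$ be a fixed temporal test space, and let $X_J\subset H^1(\Om)$ have dimension $J$. For $F\in Y$ and $G\in H^{-1}$, set
\[
 \norm{F}_J=\sup_{0\ne\phi\in\Theta\otimes X_J}\frac{|\ip F\phi|}{\norm\phi_1},
 \qquad
 \norm{G}_{X'}=\sup_{0\ne\psi\in X_J}\frac{|\ip G\psi|}{\norm\psi_1}.
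\]
The information available to the self-testing learner is
\[
 \I(u)=\norm{\T u}_J^2\quad(\Ast\text{ known}),\qquad
 \I(u)=\inf_{s\in X_J}\norm{\T u-s}_J^2\quad(\Ast\text{ unknown}).
\]
These are the forms $\I_K$ and $\I_U$ of \cite[Sec.~5.3]{HQZ}. There, $\I_U$ is written with $A$ in place of $A-\bar A$. The value is the same, since every linear functional on $X_J$ is represented by some $s\in X_J$. In both cases, $\I(u)\le\norm{\T u}_J^2\le\norm{\T u}_Y^2$. We treat the two cases together and study
\[
 \Gamma_J=\inf_{u\in X_J,\ \T u\ne0}\frac{\I(u)}{\norm{\T u}_Y^2},
 \qquad
 \lambda_{\min,J}=\inf_{0\ne u\in X_J}\frac{\I(u)}{\norm u^2}.
\]
Prop.~4.7 of~\cite{HQZ} states that $\gamma^2\le\Gamma_J$, so our upper bounds also apply to $\gamma^2$. The coercivity assumed in \cite[Th.~5.4]{HQZ} is
\begin{equation}\label{eq:C}
 \I(u)\ge c\,\norm{\dist(\cdot,\partial\Om)\,u}^2\qquad\text{for all }u\in X_J .
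\end{equation}
We call $\bx_*\in\partial\Om$ \emph{informative} if $\alpha_*:=\partial_\tau B(\bx_*)\ne0$ in $\Hc$. The no-flux conditions give $V(\bx_*)=\alpha_*\tau$.

\subsection{Local and structured spaces}

Let $h\asymp J^{-1/2}$. In this subsection, $D$ is the intersection of $\Om$ with any disc of radius $h$ centered in $\Om$, and $D^*$ is its concentric enlargement by a fixed factor. A family $X_J=\operatorname{span}\{\psi_j\}$ is \emph{local of order $m\ge2$} if it contains the constants and there are points $\bx_j$ and functions $\psi_j^*\in L^2(\Om)$ with the following properties.
\begin{itemize}
\item[(L1)] We have $(\psi_j,\psi_l^*)=\delta_{jl}$ and $\norm{\psi_j}+h\norm{\nabla\psi_j}+\norm{\psi_j^*}\le C$. Both $\psi_j$ and $\psi_j^*$ are supported within distance $Ch$ of $\bx_j\in\overline\Om$. Each disc of radius $h$ contains $\bx_j$ for at most $C$ indices $j$.
\item[(L2)] The projector $Iv=\sum_j(v,\psi_j^*)\psi_j$ satisfies, for $1\le r\le m$,
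\[
 \norm{v-Iv}_{D}+h\norm{\nabla(v-Iv)}_{D}\le Ch^r\norm v_{H^r(D^*)} .
\]
\end{itemize}
These are the usual properties of conforming finite elements and splines on fitted quasi-uniform meshes. The basis functions need not be piecewise polynomials.

By (L1), $\norm{\sum c_j\psi_j}^2\asymp\sum|c_j|^2$, the inverse inequality $h\norm{u}_1\le C\norm u$ holds on $X_J$, and $I$ is locally bounded in $L^2$. For $u\in X_J$, the function $r=\kappa u-I(\kappa u)$ satisfies the superapproximation estimates (cf.~\cite{NS})
\begin{align}
 \norm r_D+h\norm{\nabla r}_D&\le Ch\norm{\nabla\kappa}_{L^\infty(D^*)}\norm u_{D^*},\label{eq:comm0}\\
 \norm{\nabla r}_D&\le Ch\bigl(\norm{\nabla\kappa}_{L^\infty}\norm{\nabla u}_{D^*}+\norm\kappa_{W^{2,\infty}}\norm u_{D^*}\bigr).\label{eq:comm1}
\end{align}
For \eqref{eq:comm0}, subtract from $\kappa$ its value at the center of $D$, which leaves $r$ unchanged. For \eqref{eq:comm1}, split $u$ into its mean over $D^*$ and the rest. Apply (L2) with $r=2$ to the first part, and \eqref{eq:comm0} and Poincar\'e's inequality to the second.

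A local family is \emph{structured at $\bx_*\in\partial\Om$} if the following holds in a fixed neighborhood of $\bx_*$, outside a boundary strip of width $Ch$: the basis functions that meet this region are exactly those of the functions
\begin{equation}\label{eq:struct}
 h^{-1}g_\alpha\bigl(\Psi(\bx)/h-\mathbf j\bigr),\qquad \mathbf j\in\mathbb Z^2,
\end{equation}
that meet it. Here $\Psi$ is a smooth chart and the $g_\alpha\in H^1(\R^2)$ are finitely many compactly supported functions, all independent of $h$. After shrinking the neighborhood, we may take $\Psi$ to be a diffeomorphism of $\R^2$.

\section{Unavoidable loss of information}\label{sec:loss}

In this section, functions may be complex valued. This does not change $\Gamma_J$, because all the quadratic forms involved are real. If $u$ is supported in $\Om$ within distance $C\ell$ of an informative point, then $V=\alpha_*\tau+O(\ell)$ on its support, where $\tau=\tau(\bx_*)$. Therefore,
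\begin{equation}\label{eq:freeze}
\begin{aligned}
 \norm{\T u}_J&\le\norm{\alpha_*}_\Hc\norm{\partial_\tau u}_{X'}+C\ell\norm u,\\
 \norm{\T u}_Y&\ge\norm{\alpha_*}_\Hc\norm{\partial_\tau u}_{H^{-1}}-C\ell\norm u .
\end{aligned}
\end{equation}
We thus look for localized functions whose derivative in one direction is large but nearly orthogonal to $X_J$.

\subsection{Local spaces on arbitrary meshes}

\begin{lemma}\label{lem:ghost}
Let $X_J$ be local of order $m$, let $\tau$ be a unit vector, and set $\varepsilon=h^{1/(2m)}$. There is a constant $K$ with the following property. If $Q$ is a square of side $\ell=K\varepsilon^{m-1}$ with one side parallel to $\tau$, and $4Q\subset\Om$, then there are $u,v\in X_J$ supported in $3Q$ such that
\begin{gather}
 \norm u=1,\quad h\norm{\partial_\tau u}\ge c,\quad
 |(\partial_\tau u,\psi)|\le Ch^{-1/2}\norm\psi\quad\forall\psi\in X_J,\label{eq:ghost-u}\\
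 \norm v\le C,\quad\norm{\partial_\tau v}_{H^{-1}}\ge c,\quad
 \norm{\partial_\tau v}_{X'}\le C\varepsilon^{m-1}.\label{eq:ghost-v}
\end{gather}
\end{lemma}

\begin{proof}
Choose coordinates with $\partial_\tau=\partial_1$, and note that $\varepsilon^m=h^{1/2}$. Let $W$ be the span of the $\psi_j$ with $\bx_j\in2Q$, and let $P$ be the $L^2$ projector onto $W$. The elements of $W$ have compact support, so $P\partial_1$ is skew-adjoint on $W$. The constants below do not depend on $K$.

\emph{Step 1: there are many small eigenvalues.}
The square $Q$ contains at least $c\ell^2\varepsilon h^{-3/2}=cK\ell/h$ disjoint rectangles of size $h^{1/2}\times(h/\varepsilon)$. Place a rescaled copy of a fixed smooth bump on each. Every combination $g$ of these bumps satisfies $\norm{\partial_1g}\le Ch^{-1/2}\norm g$ and $\norm g_{H^m}\le C(\varepsilon/h)^m\norm g$. By (L2),
\[
 \norm{g-Ig}+h\norm{\nabla(g-Ig)}\le Ch^{1/2}\norm g .
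\]
Hence $g\mapsto Ig\in W$ is injective, and $\norm{P\partial_1Ig}\le C_1h^{-1/2}\norm{Ig}$. Let $W_1$ be the span of the eigenvectors of $P\partial_1$ with eigenvalues of modulus at most $C_1h^{-1/2}$. The min--max principle gives $\dim W_1\ge cK\ell/h$.

\emph{Step 2: each of these eigenvectors oscillates.}
For compactly supported $u$, define the Hilbert seminorm
\[
 |u|_*=\sup_{0\ne\phi\in H^1}\frac{|(\partial_1u,\phi)|}{(\norm{\nabla\phi}^2+h^{-2}\norm\phi^2)^{1/2}}
 \le\min\bigl\{\norm u,\ h\norm{\partial_1u},\ \norm{\partial_1u}_{H^{-1}}\bigr\}.
\]
Let $u=\sum c_j\psi_j\in W_1$ satisfy $P\partial_1u=i\mu u$, and set $r=\sum c_j(x_1-x_{j,1})\psi_j$. Then $x_1u-r\in W$, and (L1) gives $\norm r+h\norm{\nabla r}\le Ch\norm u$. Since $\partial_1u-i\mu u$ is orthogonal to $W$, integration by parts yields
\begin{align*}
 \tfrac12\norm u^2&=-\operatorname{Re}(\partial_1u-i\mu u,x_1u)
 =-\operatorname{Re}(\partial_1u-i\mu u,r)\\
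 &\le C|u|_*\norm u+Ch^{1/2}\norm u^2 .
\end{align*}
Thus $|u|_*\ge c_0\norm u$ for a constant $c_0>0$.

\emph{Step 3: removal of the edge of the square.}
The form $|\cdot|_*^2$ on $W_1$ has eigenvalues in $[0,1]$. Its trace, computed in an orthonormal eigenbasis of $P\partial_1$, is at least $c_0^2\dim W_1$. Hence $|u|_*^2\ge\frac12c_0^2\norm u^2$ on a subspace $W_2\subset W_1$ of dimension at least $\frac12c_0^2\dim W_1\ge cK\ell/h$.

At most $C\ell/h$ basis functions outside $W$ overlap a basis function of $W$. Fix $K$ so large that $\dim W_2$ exceeds this number. Then some $u\in W_2$ with $\norm u=1$ has $\partial_1u$ orthogonal to every basis function outside $W$. For $\psi\in X_J$, let $\psi_W$ be the part of its expansion that lies in $W$. Then $(\partial_1u,\psi)=(P\partial_1u,\psi_W)$ and $\norm{\psi_W}\le C\norm\psi$. This proves \eqref{eq:ghost-u}.

\emph{Step 4: removal of the low frequencies.}
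Let $\sharp$ denote convolution with an even mollifier of radius $h/\varepsilon\ll\ell$, applied after a bounded extension from $H^1(\Om)$ to $H^1(\R^2)$. We extend $u$ by zero and set $v=u-Iu^\sharp$. Then $\norm v\le C$ and $|Iu^\sharp|_*\le Ch\norm{u^\sharp}_1\le C\varepsilon$, so $\norm{\partial_1v}_{H^{-1}}\ge|v|_*\ge c$. For $\psi\in X_J$,
\[
 (\partial_1v,\psi)=\bigl(\partial_1u,I(\psi-\psi^\sharp)\bigr)
 +\bigl(u,\partial_1(\psi^\sharp-I\psi^\sharp)\bigr)
 -(u^\sharp-Iu^\sharp,\partial_1\psi).
\]
We have $\norm{\psi-\psi^\sharp}\le C(h/\varepsilon)\norm\psi_1$, $\norm{\psi^\sharp}_{H^m}\le C(\varepsilon/h)^{m-1}\norm\psi_1$, and $\norm{u^\sharp}_{H^m}\le C(\varepsilon/h)^m$. By \eqref{eq:ghost-u} and (L2), the three terms are bounded by $C\norm\psi_1$ times $h^{1/2}/\varepsilon=\varepsilon^{m-1}$, $\varepsilon^{m-1}$, and $\varepsilon^m$, respectively.
\end{proof}

\begin{theorem}\label{thm:general}
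If $X_J$ is local of order $m\ge2$ and some boundary point is informative, then
\[
 \Gamma_J\le C\,J^{-\frac12+\frac1{2m}} .
\]
\end{theorem}

\begin{proof}
There is a square as in Lem.~\ref{lem:ghost} within distance $C\ell$ of the informative point, and $\ell=K\varepsilon^{m-1}\to0$. Inserting \eqref{eq:ghost-v} into \eqref{eq:freeze} gives $\norm{\T v}_J\le C\varepsilon^{m-1}$ and $\norm{\T v}_Y\ge c$. Hence $\Gamma_J\le Ch^{1-1/m}$.
\end{proof}

The constant does not depend on $\Theta$, so additional temporal test functions cannot repair the loss.

\subsection{Structured spaces and splines}

In a structured space, the approximate modes of Lem.~\ref{lem:ghost} can be replaced by exact ones. A \emph{Bloch wave} is a function $p\in H^1_{\rm loc}(\R^2)$ such that $p(\bx+\mathbf j)=e^{i\mathbf k\cdot\mathbf j}p(\bx)$ for some $\mathbf k\in\R^2$ and all $\mathbf j\in\mathbb Z^2$. It has a Fourier series $\sum\hat p(\bm\zeta)e^{i\bm\zeta\cdot\bx}$ over $\bm\zeta\in\mathbf k+2\pi\mathbb Z^2$. We first compute the cost of localizing such a wave.

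\begin{lemma}\label{lem:packet}
Fix a Bloch wave $p\ne0$ without a constant Fourier term. Let $D$ be a disc of radius $\ell$ with $2D\subset\Om$, and suppose that $p_h=p(\cdot/h)$ agrees on $2D$ with an element of $X_J$. Let $\chi$ be a fixed real smooth bump rescaled to $D$, and set $u=I(\chi p_h)$. If $\ell$ and $h/\ell$ are small enough, then the following hold.
\begin{itemize}
\item[(a)] $\norm{u-\chi p_h}\le Ch$ and $\norm u\asymp\ell$.
\item[(b)] Let $\tau$ be a unit vector with $(p_h,\partial_\tau\psi_j)=0$ for all $\psi_j$ supported in $2D$. Then $\norm{\partial_\tau(\kappa u)}_{X'}\le Ch\norm\kappa_{W^{2,\infty}}$ for every real $\kappa\in W^{2,\infty}(\Om)$.
\item[(c)] Let $\bx_*\in\overline\Om$ satisfy $\hat p(\bm\zeta)\,\bm\zeta\cdot V(\bx_*)\ne0$ for some $\bm\zeta$. If $D$ lies within distance $C\ell$ of $\bx_*$, then $\norm{\T u}_Y\ge c\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
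Since $|p|$ is periodic, $\norm{\chi p_h}\asymp\norm{p_h}_{2D}\asymp\ell$. Now \eqref{eq:comm0} gives (a).

For (b), it suffices by (a) to bound $(\tilde\kappa p_h,\partial_\tau\psi)$ for $\psi\in X_J$, where $\tilde\kappa=\kappa\chi$. After subtracting a constant from $\psi$, we have $\norm\psi_{2D}\le C\ell\norm{\nabla\psi}$. The hypothesis gives
\[
 (\tilde\kappa p_h,\partial_\tau\psi)
 =\bigl(p_h,\partial_\tau(\tilde\kappa\psi-I(\tilde\kappa\psi))\bigr)-(p_h,\psi\,\partial_\tau\tilde\kappa).
\]
By \eqref{eq:comm1}, the first term is at most $C\ell\cdot h\ell^{-1}\norm\kappa_{W^{2,\infty}}\norm{\nabla\psi}$. Since $p$ has no constant term, it is the divergence of a vector field $\mathbf p$ of Bloch waves, and $p_h=h\nabla\cdot(\mathbf p(\cdot/h))$. An integration by parts gives the same bound for the second term.

For (c), test with $\phi=h\chi e^{i\bm\zeta\cdot\bx/h}\,\bm\zeta\cdot V(\bx_*)$, for which $\norm\phi_1\le C\ell$. The function $pe^{-i\bm\zeta\cdot\bx}$ is periodic with mean $\hat p(\bm\zeta)$. Averaging it over the cells gives
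\[
 |\ip{\T u}\phi|=|\hat p(\bm\zeta)|\,\norm{\bm\zeta\cdot V(\bx_*)}_\Hc^2\int\chi^2\dd\bx+O(h\ell+\ell^3)\ge c\ell^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:structured}
If $X_J$ is local of order $m\ge2$ and structured at an informative boundary point, then
\[
 \Gamma_J\le C\,J^{-1/2}.
\]
\end{theorem}

\begin{proof}
The change of variables $\Psi$ alters the norms by bounded factors. It preserves (L1), (L2), and the form \eqref{eq:T}, with a new smooth field $V$. This field still has the value $\alpha_*\tau$ at $\bx_*$, for some $\alpha_*\ne0$ and some unit vector $\tau$. No other property of $V$ was used above, so we may assume that $\Psi$ is the identity.

For $\mathbf k\in[0,2\pi]^2$ and a vector $\mathbf c=(c_\alpha)$, consider the Bloch wave
\[
 p=\sum_{\alpha,\mathbf j}c_\alpha e^{i\mathbf k\cdot\mathbf j}g_\alpha(\cdot-\mathbf j).
\]
Define two continuous matrix functions of $\mathbf k$ by
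\[
 (\mathsf D(\mathbf k)\mathbf c)_\alpha=\int_{\R^2}g_\alpha\,\partial_\tau p\dd\bx,
 \qquad
 \mathbf c^*\mathsf N(\mathbf k)\mathbf c=\int_{[0,1]^2}|\partial_\tau p|^2\dd\bx .
\]
Suppose that $\ker\mathsf D(\mathbf k)\subset\ker\mathsf N(\mathbf k)$ for all $\mathbf k$. By compactness, for each $\delta>0$ there is $C_\delta$ such that $\mathbf c^*\mathsf N\mathbf c\le\delta|\mathbf c|^2+C_\delta|\mathsf D\mathbf c|^2$ for all $\mathbf k$ and $\mathbf c$. Take $u$ from \eqref{eq:ghost-u}, with $Q$ in the structured region. Parseval's identity for its coefficients gives
\[
 c^2\le h^2\norm{\partial_\tau u}^2\le C\delta+C_\delta h^2\sum_j|(\partial_\tau u,\psi_j)|^2\le C\delta+CC_\delta h .
\]
This is false if first $\delta$ and then $h$ is small.

Hence there is a Bloch wave $p$ of the above form for which $\partial_\tau p$ is nonzero and orthogonal to all the $g_\alpha(\cdot-\mathbf j)$. Subtract its constant term, if there is one. Apply Lem.~\ref{lem:packet} with $\ell=h^{1/2}$ and $\kappa=1$, on a disc with $3D\subset\Om$ that lies within distance $C\ell$ of $\bx_*$. By (a), (b), and \eqref{eq:freeze}, $\norm{\T u}_J\le C(h+\ell^2)\le Ch$. Since $\partial_\tau p\neq0$, part (c) applies and gives $\norm{\T u}_Y\ge ch^{1/2}$. Thus $\Gamma_J\le Ch$.
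\end{proof}

Splines fall well short of this bound, because they have a mode that is overlooked in both directions at once.

\begin{corollary}\label{cor:splines}
Let $X_J$ consist of the tensor-product splines of a fixed degree at least one, with simple uniform knots of spacing $h$, restricted to $\Om$. Every fixed disc in $\Om$ supports some $0\ne u\in X_J$ with $\I(u)\le CJ^{-1}\norm u^2$. In particular, \eqref{eq:C} fails for all smooth data. If $V\not\equiv0$, then $\Gamma_J\le C/J$.
\end{corollary}

\begin{proof}
Lem.~\ref{lem:packet} uses (L1) and (L2) only on an interior disc, where they hold for splines. Let $\mathsf B$ be the centered cardinal B-spline of the given degree, and let $p(\bx)=\sum_j(-1)^j\mathsf B(x_1-j)$, with the origin at the center of a basis function. This Bloch wave is independent of $x_2$ and even in $x_1$ about every integer, whereas $\mathsf B'(\cdot-j)$ is odd about $j$. Hence $(p_h,\partial_i\psi_j)=0$ for $i=1,2$ and all interior $\psi_j$.

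Fix a small $\ell$. Apply part (b) with $\partial_\tau=\partial_i$ and $\kappa=\partial_iB$ at each trajectory and time. This gives $\norm{\T u}_J\le Ch$, while $\norm u\asymp1$. If $V\not\equiv0$, we may exchange the axes so that $V_1(\bx_*)\ne0$ at some $\bx_*\in\Om$. Centering $D$ there, we obtain $\norm{\T u}_Y\ge c$ from (c).
\end{proof}

\begin{remark}
The proof does not involve the boundary, so it also applies to polygons and to the periodic square. A decay of $\lambda_{\min,J}$ for self-tested uniform splines, such as that in \cite[Fig.~2(b)]{HQZ}, is therefore not by itself evidence of a boundary effect. The experiment in \cite[Fig.~6]{HQZ} uses a finer test space and is not affected by this observation.
\end{remark}

\section{Coercivity up to a no-flux boundary}\label{sec:coer}

Lower bounds on the information require sufficiently rich data. Let $\vartheta_1,\dots,\vartheta_\nu$ be an orthonormal basis of the elements of $\Theta$ with zero average over trajectories and time. Let $\bff=((A,\vartheta_k)_\Hc)_{k=1}^\nu$ be the vector of tested increments. Our rank condition is:
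\begin{itemize}
\item[(R)] The vectors $\partial_1\bff,\partial_2\bff,\Delta\bff$ are linearly independent at every point of $\Om$. The vectors $\partial_\tau\bff,\partial^2_{\mathbf{nn}}\bff,\partial^2_{\tau\tau}\bff$ are linearly independent at every point of $\partial\Om$.
\end{itemize}
Under (R), every boundary point is informative. Near $\partial\Om$, we use as coordinates the arclength $\sigma$ of the nearest boundary point and the distance $y$ to it. Since $\partial_y\bff=0$ at $y=0$, the quotient $y^{-1}\partial_y\bff$ is smooth and equals $\partial^2_{\mathbf{nn}}\bff$ on $\partial\Om$. In a closed collar, (R) therefore says that
\begin{equation}\label{eq:frame}
 \partial_\sigma\bff,\qquad y^{-1}\partial_y\bff,\qquad\Delta\bff\qquad\text{are linearly independent.}
\end{equation}

\begin{remark}
By \eqref{eq:frame}, (R) is stable under $C^2$-small perturbations that respect the no-flux condition. Consequently, if three increments satisfy the conditions of \cite[Th.~4.2 and Cor.~5.2]{HQZ} at every point, then (R) holds once $\Theta$ contains enough sine functions.

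Such data exist on every smooth $\Om$. Let $\Phi:\overline\Om\to\overline\Om$ replace $y$ by a smooth function that equals $y^2$ near $0$, equals $y$ outside the collar, and has positive derivative for $y>0$. Then $(\Phi_1,\Phi_2,|\Phi|^2)$ satisfies (R). To see this at a point $\bx$, replace the last component by $|\Phi-\Phi(\bx)|^2$, which makes the relevant $3\times3$ matrix block triangular with invertible blocks. Now take smooth parameters and four trajectories with constant initial density. Let their initial attractiveness be a large constant, and that constant plus each of the three components. By local Schauder theory~\cite{LSU}, the solutions are continuous in $C^2(\overline\Om)$ at $t=0$ and smooth for small $t>0$. Hence (R) holds on a short early observation window.
\end{remark}

Fix a smooth function $\omega$ that is positive in $\Om$ and equals $y$ near $\partial\Om$. Set
\[
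 \E(u)=\I(u)^{1/2}+h\norm u,\qquad
 \mathfrak b(u,\bm\phi)=\sum_{i=1}^2\int_\Om u\,\partial_i\bff\cdot\partial_i\bm\phi\dd\bx .
\]
The $\vartheta_k$ annihilate all static terms. Thus, whether or not $\Ast$ is known,
\begin{equation}\label{eq:b}
 |\mathfrak b(u,\bm\phi)|\le\I(u)^{1/2}\norm{\bm\phi}_1\qquad\text{for all }\bm\phi\in X_J^\nu .
\end{equation}
The next lemma extends the cofactor argument of \cite[Lem.~4.1]{HQZ} to discrete test functions and up to the boundary.

\begin{lemma}\label{lem:mult}
Assume (R), and let $X_J$ be local. Let $\mu$ be a smooth function and $\bm\beta$ a smooth vector field on $\overline\Om$ with $\bm\beta\cdot\mathbf n=0$ on $\partial\Om$. Then
\begin{equation}\label{eq:mult}
 |(u,\bm\beta\cdot\nabla g+\mu g)|\le C\E(u)\norm g_1\qquad\text{for all }u,g\in X_J .
\end{equation}
In particular, $\norm u_{H^{-1}}\le C\E(u)$.
\end{lemma}

\begin{proof}
We seek a smooth $\bw:\overline\Om\to\R^\nu$ with $\bw\cdot\partial_i\bff=\beta_i$ for $i=1,2$ and $\bw\cdot\Delta\bff=\nabla\cdot\bm\beta-\mu$. In $\Om$, this system has full rank. In the collar, write $\bm\beta=\tilde\beta_1\nabla\sigma+y\tilde\beta_2\nabla y$ with smooth $\tilde\beta_i$. The first two equations then follow from $\bw\cdot\partial_\sigma\bff=\tilde\beta_1$ and $\bw\cdot y^{-1}\partial_y\bff=\tilde\beta_2$, and the new system has full rank by \eqref{eq:frame}. The solutions of least norm are smooth, and a partition of unity joins them.

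Since $\sum_i\partial_i\bw\cdot\partial_i\bff=\nabla\cdot\bm\beta-\bw\cdot\Delta\bff=\mu$, the left-hand side of \eqref{eq:mult} equals $|\mathfrak b(u,\bw g)|$. Apply \eqref{eq:b} to $I(\bw g)$ and \eqref{eq:comm1} to $\bw g-I(\bw g)$. For the last claim, take $\bm\beta=0$ and $\mu=1$, and use $\norm{g-Ig}\le Ch\norm g_1$ for $g\in H^1$.
\end{proof}

In the first layers of cells, $h\norm u$ is as large as $\norm{\omega u}$, so it cannot be absorbed. We control it by testing with $u$ itself, which self-testing permits.

\begin{lemma}\label{lem:layer}
Assume (R), and let $X_J$ be local. Then $h\norm u\le C\I(u)^{1/2}+Ch\norm{\omega u}$ for all $u\in X_J$.
\end{lemma}

\begin{proof}
On $\partial\Om$, choose a smooth $\bw$ with $\bw\cdot\partial_\tau\bff=\bw\cdot\partial^2_{\tau\tau}\bff=0$ and $\bw\cdot\partial^2_{\mathbf{nn}}\bff=1$. Extend it smoothly to $\overline\Om$ with $\partial_y\bw=0$ near the boundary. The no-flux condition gives $\partial_\sigma^2\bff=\partial^2_{\tau\tau}\bff$ on $\partial\Om$. Differentiating $\bw\cdot\partial_\sigma\bff=0$ along the boundary thus gives $\partial_\sigma\bw\cdot\partial_\sigma\bff=0$. Consequently, for all $i,j$,
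\begin{equation}\label{eq:w}
 \bw\cdot\partial_i\bff=0,\qquad\partial_j\bw\cdot\partial_i\bff=0,\qquad\bw\cdot\Delta\bff=1\qquad\text{on }\partial\Om .
\end{equation}
An integration by parts yields
\[
 -\mathfrak b(u,\bw u)=\frac12\int_\Om\Bigl(\bw\cdot\Delta\bff-\sum_i\partial_i\bw\cdot\partial_i\bff\Bigr)u^2\dd\bx
 \ge\tfrac12\norm u^2-C\norm u\norm{\omega u}.
\]

Let $\mathbf r=\bw u-I(\bw u)$, and let $D$ be the part in $\Om$ of a disc of radius $h$ with center $\bx_0\in\Om$. With $\kappa_i=\partial_i\bff(\bx_0)\cdot\bw$, we have $\partial_i\bff(\bx_0)\cdot\mathbf r=\kappa_iu-I(\kappa_iu)$. By \eqref{eq:w}, $|\nabla\kappa_i|\le C(\omega(\bx_0)+h)$ on $D^*$. Apply \eqref{eq:comm0} to $\kappa_i$ and to $\bw$, and use $\partial_i\bff=\partial_i\bff(\bx_0)+O(h)$ on $D$. This gives
\[
 \norm{\partial_i\bff\cdot\partial_i\mathbf r}_D\le C\norm{(\omega+h)u}_{D^*}.
\]
Summation over a covering with bounded overlap shows that $|\mathfrak b(u,\mathbf r)|\le C\norm u\norm{(\omega+h)u}$. Finally, \eqref{eq:b} and the inverse inequality give $|\mathfrak b(u,I(\bw u))|\le Ch^{-1}\I(u)^{1/2}\norm u$. Altogether,
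\[
 \norm u\le Ch^{-1}\I(u)^{1/2}+C\norm{\omega u}+Ch\norm u,
\]
and the last term is absorbed.
\end{proof}

\begin{proposition}\label{prop:coer}
Assume (R). Let $X_J$ be local, and suppose that
\begin{equation}\label{eq:G}
 \norm{\nabla u}\le C\sup_{0\ne\bv\in(X_J\cap H^1_0)^2}\frac{(\nabla u,\bv)}{\norm\bv}\qquad\text{for all }u\in X_J .
\end{equation}
Then $\I(u)\ge c\norm{(\omega+h)u}^2$ for all $u\in X_J$. In particular, \eqref{eq:C} holds.
\end{proposition}

\begin{proof}
The fields $(\omega,0)$ and $(0,\omega)$ are admissible in Lem.~\ref{lem:mult}. Hence $|(\omega u,\nabla\cdot\bv)|\le C\E(u)\norm\bv_1$ for $\bv\in X_J^2$. Apply \eqref{eq:G} to $I(\omega u)$, and use \eqref{eq:comm0} and the inverse inequality. We obtain $h\norm{\nabla(\omega u)}\le C\E(u)$.

Following~\cite{verfurth}, choose $\bv\in H^1(\Om)^2$ with $\nabla\cdot\bv=\omega u$ and $\norm\bv_1\le C\norm{\omega u}$. Since $\omega u$ vanishes on $\partial\Om$,
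\[
 \norm{\omega u}^2=(\omega u,\nabla\cdot I\bv)-(\nabla(\omega u),\bv-I\bv)\le C\E(u)\norm{\omega u}.
\]
Lem.~\ref{lem:layer} now gives $\norm{\omega u}+h\norm u\le C\I(u)^{1/2}+Ch\norm{\omega u}$, and the last term is absorbed.
\end{proof}

\section{A parameter space that attains the square-root rate}\label{sec:constr}

We start from a piecewise polynomial space and add a bounded number of smooth bubbles per cell. Some bubbles record the tangential derivative of the polynomial part. Others form a channel that carries this record away from the boundary.

\subsection{Construction of the space}\label{sec:space}

\emph{The mesh.}
Divide $\overline\Om$ into finitely many patches. Each is the image of $[0,1]^2$ under a smooth diffeomorphism, and the parametrizations agree on common edges up to reversal. We require that the collar $\{y\le y_0\}$ of each boundary component be one ring of congruent rectangles in the coordinates $(\sigma,y)$. The other patches can be obtained from a curved triangulation of $\{y\ge y_0\}$ by cutting each triangle into three quadrilaterals.

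Subdivide every patch into $n\times n$ cells, and let $h=1/n$. Each cell has reference coordinates $(\xi_1,\xi_2)$ in a unit square. In a collar, these combine into global coordinates, with $\xi_1$ periodic and proportional to $\sigma/h$, and $\xi_2=ny/y_0\in[0,n]$.

In Secs.~\ref{sec:space} and~\ref{sec:two}, $\partial_i$ means $\partial/\partial\xi_i$. Moreover, $\ip\cdot\cdot$ and $|\cdot|$ denote the $L^2$ inner product and norm in reference coordinates, summed over the cells. Thus $|u|\asymp h^{-1}\norm u$. We write the formulas for one collar. If there are several, each is treated in the same way.

\emph{The polynomial part.}
Let $L_i$ be the orthonormal Legendre polynomials on $[0,1]$, so that $L_i(0)L_i(1)=(-1)^i(2i+1)$. On the unit circle of $\operatorname{span}\{L_m,L_{m+2}\}$, the squared value at $1$ ranges over $[0,4m+6]$. Choose $L_*$ on this circle with $L_*(1)^2=m$, and let
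\[
 \mathcal P=\operatorname{span}\{L_0,\dots,L_{m-1},L_*\}.
\]
This space is invariant under the reflection of $[0,1]$. Its reproducing kernel $\mathcal K$ satisfies
\[
 \mathcal K(0,1)=\sum_{i<m}(-1)^i(2i+1)+(-1)^mm=0 .
\]
Hence $\mathcal K(\cdot,0)$ and $\mathcal K(\cdot,1)$ vanish at the opposite endpoints. They are orthogonal to each other and to all elements of $\mathcal P$ that vanish at both endpoints. Joining them at the integers, we see that the continuous functions on $[0,n]$ that are piecewise in $\mathcal P$ have an \emph{orthonormal} basis $\varphi_0,\dots,\varphi_M$, with $M=mn$ and $\varphi_j$ supported within distance $2$ of $j/m$.

Let $X^0$ be the space of continuous functions on $\overline\Om$ that lie in $\mathcal P\otimes\mathcal P$ on each cell.

\emph{The coefficients of the bubbles.}
Let $\mathcal Q$ be the space of possibly discontinuous functions that are polynomials of degree at most $m+2$ in each reference variable on each cell. Let $\mathcal Q_1$ be the analogous space of functions of the collar variable $\xi_1$. The \emph{rows} of $b\in\mathcal Q$ are $b_j=\int_0^nb\,\varphi_j\dd\xi_2\in\mathcal Q_1$. A coefficient vector is
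\[
 U=(a,b,c,d,z),\qquad a,b,c,d\in\mathcal Q,\qquad z=(z_j)_{j=1}^{M-1}\in\mathcal Q_1^{M-1},
\]
and we set $z_0=z_M=0$. Define
\begin{align*}
 \mathfrak B_1(U,U')&=\ip a{b'}-\ip b{a'}+\ip c{d'}-\ip d{c'}\\
 &\quad+\sum_{j=0}^{M-1}\Bigl(\ip{z_{j+1}-z_j+b_j}{z'_j+z'_{j+1}}-\ip{z_j+z_{j+1}}{b'_j}\Bigr),\\
 \mathfrak B_2(U,U')&=\ip b{c'}-\ip c{b'}+\sum_{j=1}^{M-1}\bigl(\ip{z_j}{d'_j}-\ip{d_j}{z'_j}\bigr).
\end{align*}
Both forms vanish for $U'=U$, so they are skew-symmetric. The next lemma realizes them as the matrices of $\partial_1$ and $\partial_2$.

\begin{lemma}\label{lem:realize}
There is a linear map $U\mapsto Z(U)\in C_c^\infty(\Om)$ such that the space
\[
 X_J=\{p+Z(U):\ p\in X^0,\ U\text{ a coefficient vector}\}
\]
is local of order $m$ and structured at every boundary point. For $u=p+Z(U)$ and $u'=p'+Z(U')$, we have $|u|\asymp|p|+|U|$ and
\begin{equation}\label{eq:form}
 \ip{\partial_iu}{u'}=\ip{\partial_ip}{p'}+\ip{\partial_ip}{a'}-\ip a{\partial_ip'}+\mathfrak B_i(U,U'),\qquad i=1,2 .
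\end{equation}
\end{lemma}

\begin{proof}
Let $(U_\alpha)$ be the orthonormal basis in which a single component is a Legendre polynomial on a single cell or interval. Attach each index to its cell. An index of $z_j$ is attached to the cell of height $\lfloor j/m\rfloor$ above its interval. Call $\alpha,\alpha'$ \emph{coupled} if $\mathfrak B_i(U_\alpha,U_{\alpha'})\ne0$ for some $i$. These entries are bounded. Coupled indices belong to one cell, or to cells of one collar a bounded number of rows apart.

We use a bounded number of disjoint discs of a fixed radius inside each reference cell. Let $\varrho$ be a smooth radial function supported in such a disc, orthogonal to $\mathcal Q$, and normalized so that $\ip{\partial_i\varrho}{\partial_l\varrho}=\delta_{il}$. A high power of the Laplacian applied to a radial bump provides one. We define $Z_\alpha=Z(U_\alpha)$ as a sum of pieces, and each use of the following rules takes a new disc.
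\begin{itemize}
\item In the cell of $\alpha$, add to $Z_\alpha$ a smooth function whose orthogonal projection onto $\mathcal Q$ is the $a$-component of $U_\alpha$.
\item In the cell of $\alpha$, add to $Z_\alpha$ a copy of $\varrho$.
\item For each coupled pair, taken in one order $(\alpha,\alpha')$, use one disc in the cell of $\alpha$. There, add $\varrho$ to $Z_\alpha$ and add $\sum_l\mathfrak B_l(U_\alpha,U_{\alpha'})\partial_l\varrho$ to $Z_{\alpha'}$.
\end{itemize}
The derivatives of $\varrho$ are also orthogonal to $\mathcal Q$, so the projection of $Z(U)$ onto $\mathcal Q$ is $a$. Two different bubbles overlap only in the disc of their pair. Hence $\ip{\partial_iZ_\alpha}{Z_{\alpha'}}=\mathfrak B_i(U_\alpha,U_{\alpha'})$ in the chosen order, and for all $\alpha,\alpha'$ by skew-symmetry. Since $\partial_ip,\partial_ip'\in\mathcal Q$, integration by parts in each cell gives \eqref{eq:form}.

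The copy of $\varrho$ from the second rule is orthogonal to $X^0$ and to all other bubbles, so a multiple of it is dual to $Z_\alpha$. Leave one disc empty in each cell. Polynomials are determined by their values on it, so it supports dual functions for the usual vertex, edge, and interior basis of $X^0$. After normalizing and inserting Jacobians, we obtain (L1) and the norm equivalence.

The projector $I$ is locally bounded and reproduces the mapped Lagrange elements of degree $m-1$. Thus (L2) follows from the standard local approximation estimates for those elements. Finally, we make the same choices in all collar cells, apart from a bounded number of rows at either end. Then \eqref{eq:struct} holds with $\Psi=h(\xi_1,\xi_2)$, which does not depend on $h$.
\end{proof}

\subsection{Two estimates for the discrete derivatives}\label{sec:two}

From now on, $X_J$ is the space of Lem.~\ref{lem:realize}. We first show that the two self-tested derivatives together overlook nothing.

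\begin{lemma}\label{lem:G}
The space $X_J$ satisfies \eqref{eq:G}.
\end{lemma}

\begin{proof}
Let $u=p+Z(U)$, and let $\mathcal D_i$ be the supremum of $\ip{\partial_iu}{Z(U')}$ over $|U'|=1$. In \eqref{eq:form}, take $p'=0$ and only one nonzero component of $U'$. For $i=1$, the components $a',d',c',b'$ give
\begin{equation}\label{eq:slave}
 |\partial_1p-b|+|c|+|d|\le3\mathcal D_1,\qquad|a|\le\mathcal D_1+2|z| .
\end{equation}
For $i=2$, the components $a'$, $c'$, and $d'=\sum_jz_j\varphi_j$ give $|\partial_2p|+|b|+|z|\le3\mathcal D_2$. Therefore
\[
 \norm{\nabla u}\le C|\nabla_\xi u|\le C(|\nabla_\xi p|+|U|)\le C(\mathcal D_1+\mathcal D_2).
\]
So there is a vector field $\bv$ of bubbles with $|\bv|=1$ and $\norm{\nabla u}\le C\ip{\nabla_\xi u}\bv$.

In physical variables, $\ip{\nabla_\xi u}\bv=h^{-1}(\nabla u,\mathsf M\bv)$, where $\mathsf M$ is the Jacobian matrix of the patch map divided by the modulus of its determinant. It is smooth on each collar and on each of the other patches, and every $Z_\alpha$ lies in one of these regions. Freeze $\mathsf M$ at one point of the support of each $Z_\alpha$. This gives a field of bubbles $\tilde\bv$ with $\norm{\tilde\bv}\le Ch$ and $\norm{\tilde\bv-\mathsf M\bv}\le Ch^2$. For small $h$, we conclude that $h\norm{\nabla u}\le C(\nabla u,\tilde\bv)$.
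\end{proof}

By Lem.~\ref{lem:ghost}, the tangential derivative alone must overlook some functions. The next estimate, a form of the uncertainty principle, prevents them from concentrating near the boundary.

\begin{lemma}\label{lem:uncertainty}
Let $u\in X_J$ be supported in the part $\xi_2\le3n/4$ of the collar, and set
\[
 \mathcal D=\sup_{0\ne u'\in X_J}\frac{\ip{\partial_1u}{u'}}{|u'|},\qquad\mathcal W=|(1+\xi_2)u| .
\]
Then $|\partial_1u|^2\le C(\mathcal D\mathcal W+\mathcal D^2)$.
\end{lemma}

\begin{proof}
Write $u=p+Z(U)$. The dual functions are local. Hence $p$ and $U$ vanish near the inner end of the collar and beyond it, and their norms with the weight $1+\xi_2\asymp1+j$ are at most $C\mathcal W$. In particular, $p=\sum_jp_j(\xi_1)\varphi_j(\xi_2)$ with continuous periodic $p_j$. Set
\[
 e=\partial_1p-b,\qquad r_j=z_{j+1}-z_j+b_j\quad(0\le j<M).
\]
Since $\mathcal D_1\le C\mathcal D$, \eqref{eq:slave} gives $|e|\le C\mathcal D$.

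First, test \eqref{eq:form} for $i=1$ with $z'_j=j(r_{j-1}-r_j)$ and all other components equal to zero. Then $|u'|\le C\mathcal W$ and
\[
 \ip{\partial_1u}{u'}=\sum_{j\ge1}\ip{r_{j-1}+r_j}{z'_j}=\sum_{j\ge1}j\bigl(|r_{j-1}|^2-|r_j|^2\bigr)=|r|^2 .
\]
Thus $|r|^2\le C\mathcal D\mathcal W$.

Second, test with
\[
 p'=\sum_jj\,p_j\varphi_j,\qquad b'=\partial_1p',\qquad z'_j=jz_j,\qquad a'=c'=d'=0 .
\]
Again $|u'|\le C\mathcal W$. Orthonormality and periodicity give $\ip{\partial_1p}{p'}=\sum_jj\ip{\partial_1p_j}{p_j}=0$. The two terms that contain $a$ cancel. Since $b'_j=j(r_j-z_{j+1}+z_j+e_j)$, what remains is
\begin{align*}
 \ip{\partial_1u}{u'}
 &=\sum_j\ip{r_j}{jz_j+(j+1)z_{j+1}}-\sum_jj\ip{z_j+z_{j+1}}{r_j-z_{j+1}+z_j+e_j}\\
 &=\sum_j\ip{r_j}{z_{j+1}}-|z|^2-\sum_jj\ip{z_j+z_{j+1}}{e_j}.
\end{align*}
It follows that $|z|^2\le|r||z|+C\mathcal D\mathcal W$, and hence $|z|^2\le C\mathcal D\mathcal W$.

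Finally, $\partial_1p_j=r_j-z_{j+1}+z_j+e_j$, so $|\partial_1p|\le|r|+2|z|+|e|$. With \eqref{eq:slave}, we obtain
\[
 |\partial_1u|\le|\partial_1p|+C|U|\le C(|r|+|z|+\mathcal D).\qedhere
\]
\end{proof}

\subsection{The sharp rate}

\begin{theorem}\label{thm:sharp}
Let $m\ge2$. The space $X_J$ of Lem.~\ref{lem:realize} is local of order $m$, structured at every boundary point, and independent of the data. For all smooth data that satisfy (R), with $\Ast$ known or unknown, the coercivity \eqref{eq:C} holds and
\[
 c\,J^{-1/2}\le\Gamma_J\le C\,J^{-1/2},\qquad\frac cJ\le\lambda_{\min,J}\le\frac CJ .
\]
\end{theorem}

\begin{proof}
The upper bound on $\Gamma_J$ is Th.~\ref{thm:structured}. Lem.~\ref{lem:G}, Prop.~\ref{prop:coer}, and Lem.~\ref{lem:mult} give
\begin{equation}\label{eq:all}
 \norm{(\omega+h)u}+\norm u_{H^{-1}}+\E(u)\le C\I(u)^{1/2}\qquad\text{for all }u\in X_J .
\end{equation}
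This proves \eqref{eq:C} and the lower bound on $\lambda_{\min,J}$.

Let $\chi(y)$ be a smooth cutoff that equals $1$ near $\partial\Om$ and vanishes for $y\ge y_0/2$. Define
\[
 \mathcal N(u)=\sup_{g\in H^1,\ \norm g_1\le1}\iint\chi u\,\partial_\sigma g\dd\sigma\dd y .
\]
Let $\alpha:\overline\Om\to\Hc$ be a smooth extension of $\partial_\tau B|_{\partial\Om}$. By the no-flux condition,
\[
 \ip{\T u}\phi=\iint\chi u\,(\alpha,\partial_\sigma\phi)_\Hc\dd\sigma\dd y+O(\norm{\omega u}\norm\phi_1).
\]
Since $(\alpha,\partial_\sigma\phi)_\Hc=\partial_\sigma(\alpha,\phi)_\Hc-(\partial_\sigma\alpha,\phi)_\Hc$, we obtain
\begin{equation}\label{eq:Tupper}
 \norm{\T u}_Y\le C\bigl(\mathcal N(u)+\norm{\omega u}+\norm u_{H^{-1}}\bigr).
\end{equation}

Take $u\in X_J$ with $\I(u)=1$, and let $v=I(\chi u)$. By \eqref{eq:comm0}, locality, and \eqref{eq:all}, we have $\norm{v-\chi u}\le C$ and $\norm{(\omega+h)v}\le C$. The integral in the definition of $\mathcal N(u)$ has the form $(u,\bm\beta\cdot\nabla g)$ with $\bm\beta$ tangent to $\partial\Om$. Lem.~\ref{lem:mult} therefore gives
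\begin{equation}\label{eq:tested}
 \Bigl|\iint v\,\partial_\sigma g\dd\sigma\dd y\Bigr|\le C\norm g_1\le Ch^{-1}\norm g\qquad\text{for all }g\in X_J .
\end{equation}
In reference coordinates, the left-hand side is a constant times $h|\ip{\partial_{\xi_1}v}g|$, and $h^{-1}\norm g\asymp|g|$. The quantities of Lem.~\ref{lem:uncertainty} for $v$ thus satisfy
\[
 \mathcal D\le Ch^{-1},\qquad\mathcal W\le Ch^{-2}\norm{(\omega+h)v}\le Ch^{-2}.
\]
That lemma yields $\norm{\partial_\sigma v}\le C|\partial_{\xi_1}v|\le Ch^{-3/2}$.

Now let $g\in H^1$ with $\norm g_1\le1$. Apply \eqref{eq:tested} to $Ig$, and integrate by parts in $\sigma$ in the term with $g-Ig$. This gives
\[
 \mathcal N(u)\le C+Ch\norm{\partial_\sigma v}\le Ch^{-1/2}.
\]
By \eqref{eq:all} and \eqref{eq:Tupper}, $\norm{\T u}_Y^2\le C/h$. Hence $\Gamma_J\ge ch$.

For the upper bound on $\lambda_{\min,J}$, take $u=\varphi(\xi_2)$, where $\varphi$ is a nonzero combination of $\varphi_0$ and $\varphi_1$ with zero integral. Then $\mathcal N(u)=0$ and $\norm{\omega u}\le Ch\norm u$. An integration by parts in $y$ gives $\norm u_{H^{-1}}\le Ch\norm u$. By \eqref{eq:Tupper}, $\I(u)\le Ch^2\norm u^2$.
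\end{proof}

\begin{remark}
The loss for these spaces is caused by the boundary. On the periodic square, use the same construction without $z$, and assume that $\partial_1\bff,\partial_2\bff,\Delta\bff$ are independent everywhere. Lem.~\ref{lem:mult} and Lem.~\ref{lem:G} hold with the same proofs, and the former controls the mean of $u$. Repeat the proof of Prop.~\ref{prop:coer} with $\omega=1$ and with $\nabla\cdot\bv$ equal to $u$ minus its mean. This gives $\norm u\le C\E(u)$, so $\I(u)\ge c\norm u^2$ and $\Gamma_J\ge c$.
\end{remark}

\section{Conclusions}\label{sec:concl}

When smooth data carry tangential information at a smooth no-flux boundary, no local basis makes spatial self-testing retain a fixed fraction of the information about the diffusivity. Under the rank condition (R), the best rate among structured local spaces is exactly $J^{-1/2}$, at every order of approximation. Uniform splines retain at most a fraction $C/J$. The spaces that attain the best rate also satisfy the coercivity assumed in~\cite{HQZ}, so for them the $1/J$ law for the smallest eigenvalue follows from a condition on the data alone.

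Among all local spaces of a fixed order $m$, the best rate lies between $J^{-1/2}$ and $J^{-1/2+1/(2m)}$. The two exponents meet as $m\to\infty$, but we have not closed the gap for fixed $m$. Our construction is meant to establish sharpness: it uses many bubbles per cell, we have not tested it numerically, and it does not cover domains with corners.

\end{document}
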